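# Weak Stability with Symmetric Multilayer Approvals: Which Layers Make It Hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bentert et al. [GEB '23] showed that, for symmetric multilayer approval preferences, it is NP-hard to decide whether some matching is weakly stable in all layers. We ask which approval graphs cause this hardness. Fix any class $\mathcal H$ of graphs, require each layer to be a member of $\mathcal H$ up to isolated agents, and let the number of layers be part of the input. We prove that the problem is polynomial-time solvable if every graph in $\mathcal H$ has positive edge weights under which all its maximal matchings weigh the same, and that it is NP-hard otherwise. For example, layers made of 7-cycles are easy, whereas layers made of 6-cycles are hard. The proof rests on a new structural result: such weights exist exactly when the maximal matchings are closed under exchanging components of their symmetric differences. We also obtain dichotomies for global, pair, and individual weak stability.

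## 1 Introduction

Agents in a matching market often judge each other by several criteria. Chen et al. [4] modeled this by giving the market $\ell$ layers of preferences. Bentert, Boehmer, Heeger, and Koana [2] studied the case in which each layer only records who approves whom. If approvals are symmetric, then a layer is an undirected graph, and a matching is weakly stable in the layer exactly if it contains a maximal matching of this graph. One layer is therefore trivial. For two layers, Bentert et al. proved that deciding whether a common weakly stable matching exists is NP-hard.

In applications, however, a layer is seldom an arbitrary graph. One motivating example in [2] has a layer for each weekday, in which two students approve each other if both are available. Such a layer is a clique. If agents approve those who share their value of some attribute, then the layer is a disjoint union of cliques. If a layer describes who offers and who needs a skill, then it is a complete bipartite graph. In each case the criterion determines the *shape* of its layer, but says nothing about how different layers overlap. This suggests the following question.

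> For which shapes of layers can a weakly stable matching be found efficiently, no matter how many layers there are and how they overlap?

We answer this question for every class of undirected graphs and for all four multilayer versions of weak stability.

### 1.1 Related Work

The closest work is that of Bentert et al. [2]. Their algorithms for weak stability require either a low degree of stability or similar preferences, such as few agent types or few agents whose approvals change between layers. We instead restrict each layer separately. For strict preferences, matchings that are stable in several profiles were studied in [1, 4, 7, 14].

A graph is *equimatchable* if all its maximal matchings have the same size. Lesk et al. [9] described the structure of these graphs. Caro et al. [3] introduced the vector space of weights under which all maximal independent sets of a graph weigh the same; see also Milanič and Pivač [13]. Levit and Tankus [10] showed how to compute the corresponding space for maximal matchings, and the algorithmic half of our main dichotomy is a short application of their result. For the hardness half, we need a combinatorial obstruction in every graph whose space contains no strictly positive vector. We are not aware of an earlier result of this kind.

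Our theorem is in the style of Schaefer's dichotomy [15], but the boundary is different because agent pairs are not independent Boolean variables. For instance, a star with three leaves expresses "exactly one of three", which is hard in Schaefer's setting and easy in ours. The idea that a failed exchange property allows one to copy variables appears in Feder's work on constraints that are not delta-matroids [6].

### 1.2 Our Contributions

We call a graph *equalizable* if it has strictly positive edge weights under which all its maximal matchings have the same weight. Table 1 summarizes our results.

| Weak stability | In P if every graph in $\mathcal H$ … | Otherwise |
|---|---|---|
| all-layers (Theorem 2) | is equalizable | NP-hard |
| global (Theorem 3) | has no two disjoint edges | NP-hard |
| pair, individual (Theorem 4) | has no two adjacent edges | NP-hard |

*Table 1: Symmetric approvals with layers from $\mathcal H$, up to isolated agents. The number $\ell$ of layers and the degree $\alpha$ of stability are part of the input.*

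We highlight three points.

First, all-layers stability has only one source of tractability (unless P = NP): being stable in a layer must be the same as maximizing some weighted welfare. Copies of any single graph without this property make the problem NP-hard. If the class is closed under disjoint unions, then a constant number of layers suffices.

Second, we characterize the equalizable graphs (Theorem 1). An obvious necessary condition, which compares just two maximal matchings at a time, turns out to be sufficient. This is what allows one reduction to work for all other graphs.

Third, the tractable side is broad. It contains the three applications above and all graphs whose components have at most five vertices, and these may be mixed freely. As a by-product, all-layers weak stability is polynomial-time solvable for uniform asymmetric approvals, which settles one case of a question from [2].

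## 2 Preliminaries

**Preferences and Stability.** An instance consists of a set $A$ of agents and undirected approval graphs $G_i=(A,E_i)$ for $i=1,\dots,\ell$. A matching $M$ is a set of disjoint agent pairs. An agent is *happy* in layer $i$ if it belongs to a pair in $M\cap E_i$. A pair $ab\in E_i$ *blocks* in layer $i$ if both agents are unhappy there. Thus $M$ is weakly stable in layer $i$, that is, has no blocking pair there, if and only if $M\cap E_i$ is a maximal matching of $G_i$. From now on we omit the word "weakly". Following [2], a matching $M$ is

- *all-layers stable* if it is stable in every layer;
- *$\alpha$-globally stable* if it is stable in at least $\alpha$ layers;
- *$\alpha$-pair stable* if every pair blocks in at most $\ell-\alpha$ layers;
- *$\alpha$-individually stable* if every pair outside $M$ contains an agent who, in at least $\alpha$ layers, is happy or does not approve the other.

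The problems All-Layers, Global, Pair, and Individual Weak Stability ask whether such a matching exists.

A layer is a *copy* of a graph $H$ if the two are isomorphic after isolated vertices are deleted. An instance has *layers from $\mathcal H$* if each layer is a copy of some member of $\mathcal H$.

**Matchings in Graphs.** We write $X+x$ and $X-x$ for adding and removing an element. A matching *exposes* the vertices it does not cover, so it is maximal exactly if its exposed set is independent. The *components* of $M\triangle M'$ are its alternating paths and cycles, viewed as edge sets.

Let $D(G)$ be the set of vertices exposed by some *maximal* matching of $G$. An odd vertex set $S$ is *tight* if every maximal matching has $(|S|-1)/2$ edges inside $S$.

**Example 1.** The path on four vertices is not equimatchable, but the weights $1,2,1$ show that it is equalizable. The path $v_1\dots v_6$ is not equalizable. Its maximal matchings $\{v_1v_2,v_4v_5\}$ and $\{v_2v_3,v_5v_6\}$ together weigh strictly less than its maximal matchings $\{v_2v_3,v_4v_5\}$ and $\{v_1v_2,v_3v_4,v_5v_6\}$.

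**Tools.** A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. An edge is *allowed* if it lies in a perfect matching. We use four known results.

- **Gallai–Edmonds** (see [12, Chapter 3]). Let $O$ be a component of the subgraph induced by the vertices exposed by some *maximum* matching. Then $O$ is factor-critical, and every maximum matching has $(|O|-1)/2$ edges inside $O$.
- **Kotzig–Lovász** (see [12, Chapter 5]). Suppose the allowed edges of $J$ form a connected spanning subgraph. Write $x\equiv y$ if $x=y$ or $J-x-y$ has no perfect matching. Then $\equiv$ is an equivalence relation.
- **Little** ([11]; see [12, Chapter 5]). If two distinct edges lie in the same component of the subgraph of allowed edges, then there are two perfect matchings whose symmetric difference is a single cycle containing both edges.
- **Levit–Tankus** [10]. Given a graph, one can compute in polynomial time a linear system whose solutions are the edge weights under which all maximal matchings have the same weight.

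## 3 Equalizable Graphs

In this section we prove the structural result behind our main dichotomy.

**Theorem 1.** *For a graph $G$, the following are equivalent.*

*(a) $G$ is equalizable.*

*(b) For all maximal matchings $M,M'$ and every component $Q$ of $M\triangle M'$, the matching $M\triangle Q$ is maximal.*

*(c) Every edge with both endpoints in $D(G)$ lies inside a tight set.*

*Proof.* Write $D=D(G)$.

**(a) ⇒ (b).** Let every maximal matching have weight $W$. As the weights are positive, every other matching has weight less than $W$. The matchings $M\triangle Q$ and $M'\triangle Q$ have total weight $2W$, so both are maximal.

**(c) ⇒ (a).** For each edge inside $D$, choose a tight set containing it. Let $w(e)$ be the number of endpoints of $e$ outside $D$ plus the number of chosen sets containing $e$. Then $w$ is positive. Every maximal matching has weight $|V(G)\setminus D|+\sum_S(|S|-1)/2$, where $S$ ranges over the chosen sets.

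**(b) ⇒ (c).** Let $K$ be the vertex set of a component of $G[D]$ with $|K|\ge2$. We construct a tight set $S\supseteq K$ in five steps. The first adapts the usual proof of Gallai's lemma [12].

**Step 1.** *Let $s,t\in K$ be distinct. No maximal matching exposes both. Moreover, if maximal matchings $M_s$ and $M_t$ expose $s$ and $t$, respectively, then $s$ and $t$ are the ends of one path component of $M_s\triangle M_t$.*

For any given $s,t$, the first assertion implies the second. Indeed, $M_s$ then covers $t$, so $t$ is an end of a path component $Q$. If $s$ were not the other end, then $M_s\triangle Q$ would expose both $s$ and $t$, and it would be maximal by (b).

Now suppose that a maximal matching $M$ exposes $s$ and $t$. Choose $M,s,t$ so that the distance between $s$ and $t$ in $G[K]$ is minimum. The two vertices are not adjacent, so a shortest path between them has an inner vertex $r$. Let $M_r$ be a maximal matching exposing $r$. By minimality, both assertions hold for $r,s$ and for $r,t$. So the path of $M\triangle M_r$ that starts at $r$ ends both at $s$ and at $t$, a contradiction.

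We note one consequence. Suppose a maximal matching exposes $t\in K$, and let $I'$ be the set of its other exposed vertices. Then $I'\subseteq D\setminus K$, so $I'$ has no neighbor in $K$. Hence

$$\text{every matching with exposed set } I'+t',\text{ where } t'\in K,\text{ is maximal.}\tag{1}$$

**Step 2.** *Construction of $S$.*

Fix $t_0\in K$ and a maximal matching $M_0$ exposing it. Let $I$ be the set of the other vertices exposed by $M_0$. Obtain $G^*$ from $G-I$ by adding a vertex $\omega$ adjacent to all of $K$. The perfect matchings of $G^*$ correspond to the matchings of $G$ with exposed set $I+t$ for some $t\in K$, and these are maximal by (1). Every $t\in K$ occurs: for $t\ne t_0$, exchange $M_0$ along a path to $t$ given by Step 1. Thus every edge $\omega t$ is allowed.

Let $S+\omega$ be the vertex set of the component of allowed edges of $G^*$ that contains $\omega$, and let $J=G^*[S+\omega]$. Then $K\subseteq S$, and no perfect matching of $G^*$ has an edge leaving $S+\omega$. Consequently, $|S|$ is odd and the allowed edges of $J$ form a connected spanning subgraph. The edges of $M_0$ outside $S$ form a perfect matching $N$ of $G-I-S$.

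The graph $G[S]$ is factor-critical. Indeed, $G[S]-t$ has a perfect matching for every $t\in K$. As $K$ is connected, it lies in one component $O$ of the kind given by the Gallai–Edmonds theorem for $G[S]$. A maximum matching of $G[S]$ that exposes a vertex of $O$ has no edge leaving $O$. So no allowed edge of $J$ leaves $O+\omega$, and therefore $O=S$.

**Step 3.** *Let $M$ have exposed set $I+t$ with $t\in K$, and let $M'$ be any maximal matching. Every component $Q$ of $M\triangle M'$ that meets $S$ and avoids $t$ is a cycle inside $S$.*

If $Q$ is a cycle, then all its edges are allowed in $G^*$, so it lies inside $S$. Suppose that $Q$ is a path. Since $I$ is independent, $Q$ contains an edge of $M$. Let $F$ consist of the at most two edges of $Q$ that have an endpoint in $I$. Then $Q\setminus F$ is a path in $G-I$ that meets $S$ and begins and ends with edges of $M$. Call its ends $x$ and $y$.

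Add to $G^*$ two new vertices $x^*,y^*$ and the path $x\,x^*y^*y$. Together with $Q\setminus F$, this path forms an alternating cycle for the perfect matching $M+\omega t+x^*y^*$. The cycle meets $S$, and the allowed edges of $G^*$ remain allowed. Thus $x^*y^*$ and $\omega t$ lie in the same component of allowed edges.

By Little's theorem, two perfect matchings $L_1,L_2$ of the enlarged graph differ in a single cycle $Z$ through $\omega$ and $x^*y^*$. Say $x^*y^*\in L_1$, so that $xx^*,yy^*\in L_2$. Let $t_1\ne t_2$ be the partners of $\omega$ in $L_1$ and $L_2$. Delete all edges at $\omega,x^*,y^*$ from both matchings, and add $F$ to the second. We obtain matchings $L_1',L_2'$ of $G$.

The exposed set of $L_1'$ is $I+t_1$. The exposed set of $L_2'$ is that of $M\triangle Q$, with $t$ replaced by $t_2$. Both matchings are therefore maximal, by (b) and (1). However, $Z-\{\omega,x^*,y^*\}$ consists of two disjoint, possibly trivial, paths, one containing $t_1$ and the other containing $t_2$. The edges of $F$ only attach distinct vertices of $I$ to these paths. So $L_1'\triangle L_2'$ does not connect $t_1$ to $t_2$, contradicting Step 1.

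Applying Step 3 to a matching $M'$ that also exposes $t$, we obtain:

$$\text{a maximal matching that exposes a vertex of }K\text{ has no edge leaving }S.\tag{2}$$

**Step 4.** Call a path $x\,p_1q_1\dots p_kq_k\,y$ an *ear* if $k\geq 1$, its ends are distinct vertices of $S$, and all edges $p_iq_i$ belong to $N$. *There is no ear.*

Let $\equiv$ be the Kotzig–Lovász relation of $J$. The ends $x,y$ of any ear satisfy $x\equiv y$. Otherwise a perfect matching of $J-x-y$, together with $N$ exchanged along the ear, would be a perfect matching of $G^*$ with an edge leaving $S+\omega$.

Suppose there is an ear from $x$ to $y$, and let $x,p,q$ be its first three vertices. Take a perfect matching of $G[S]-y$. Let $x'$ be the partner of $x$, and let $L$ consist of the other edges. Then $x'\notin K$, since otherwise $L+\omega x'$ would be a perfect matching of $J-x-y$.

In $J$, the matching $L$ exposes exactly $\omega,x,y,x'$. As $J$ has a perfect matching, some $L$-augmenting path starts at $\omega$. Augmenting along it shows that two of $x,y,x'$ are inequivalent. Since $x\equiv y$, we get $x\not\equiv x'$. Hence $G[S]-\{t,x,x'\}$ has a perfect matching $L'$ for some $t\in K\setminus\{x,x'\}$.

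Consider the matching
$$\tilde M=L'\cup(N-pq)+xp .$$
Its exposed set is $I\cup\{t,x',q\}$, and its edge $xp$ leaves $S$. By (2), it cannot be extended to a matching that exposes $t$ and covers all neighbors of $t$. The only possible exposed neighbors of $t$ are $x'$ and $q$.

If $r\in\{x',q\}$ is adjacent to $t$, then $r\notin D$, because $r\notin K$. On the other hand, some matching has exposed set $I+r$. For $r=x'$, take $N$ and a perfect matching of $G[S]-x'$. For $r=q$, take $N-pq+xp$ and a perfect matching of $G[S]-x$. This matching cannot be maximal, so $r$ has a neighbor in $I$.

We could therefore extend $\tilde M$ in the forbidden way unless both $x'$ and $q$ are adjacent to $t$ and have the same unique neighbor $z$ in $I$. So this must be the case.

Now combine $N-pq+qz$ with a perfect matching of $G[S]-x'$. The exposed set is $(I-z)\cup\{x',p\}$. Since $x'\notin D$, the vertex $x'$ has an exposed neighbor, which can only be $p$. Thus both $x\,p\,q\,t$ and $x'\,p\,q\,t$ are ears. This gives $x\equiv t\equiv x'$, a contradiction.

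**Step 5.** *The set $S$ is tight.*

Let $M'$ be a maximal matching. Call a vertex of $S$ *loose* if $M'$ does not match it inside $S$. As $|S|$ is odd, it suffices to show that at most one vertex is loose.

A loose vertex other than $t_0$ lies in a component of $M_0\triangle M'$ that is not a cycle inside $S$. By Step 3, this component contains $t_0$. If $M'$ exposes $t_0$, there is no such component and we are done.

Otherwise, all loose vertices lie on the path starting at $t_0$. Follow this path to its first loose vertex $s$. Until then the path stays in $S$, since no edge of $M_0$ leaves $S$. Either $s=t_0$ or the path enters $s$ by an edge of $M_0$. So the path ends at $s$ or leaves $S$ there. It cannot return to $S$, as this would produce an ear. Hence $s$ is the only loose vertex. ∎

Theorem 1 makes many graphs easy to classify.

**Corollary 1.**

1. *Every graph whose components are equimatchable or have at most five vertices is equalizable.*
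2. *A bipartite graph $G$ is equalizable if and only if $D(G)$ is independent.*
3. *A path is equalizable if and only if it has at most five vertices. A cycle is equalizable if and only if its length is 3, 4, 5, or 7.*

*Proof.* (1) Components can be treated separately, and equimatchable ones take unit weights. Each component of the symmetric difference of two maximal matchings has at least three vertices. On at most five vertices there is thus at most one such component, and condition (b) holds.

(2) If $D(G)$ is independent, then (c) holds. Conversely, in an equalizable graph, Step 1 joins the ends of any edge inside $D(G)$ by a path of even length. This closes an odd cycle.

(3) On a path with at least six vertices, the third and fourth vertices belong to $D(G)$, so (1) and (2) settle paths. Averaging weights over rotations shows that a $k$-cycle is equalizable exactly if it is equimatchable, that is, if $\lceil k/3\rceil=\lfloor k/2\rfloor$. ∎

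## 4 All-Layers Stability

We now prove our main result.

**Theorem 2.** *Let $\mathcal H$ be a class of graphs. All-Layers Weak Stability with layers from $\mathcal H$ is polynomial-time solvable if every graph in $\mathcal H$ is equalizable, and NP-hard otherwise.*

*In the second case, hardness holds for a constant number of layers (depending on $\mathcal H$) if $\mathcal H$ is closed under disjoint unions. If $\mathcal H$ contains a bipartite graph that is not equalizable, then hardness holds even when the union of all layers is bipartite.*

**Equalizable Layers.** The algorithm is a single weighted matching computation.

*Proof of Theorem 2, polynomial case.* For each layer $i$, use the Levit–Tankus system and linear programming to find weights $w_i\ge1$ on $E_i$ under which all maximal matchings have the same weight $W_i$. Set $w_i=0$ on all other pairs. Every matching $M$ satisfies $w_i(M)\le W_i$, with equality exactly if $M$ is stable in layer $i$. So the all-layers stable matchings are those of weight $\sum_iW_i$ under $\sum_iw_i$, and no matching is heavier. Edmonds' algorithm [5] decides whether this weight is attained. ∎

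Approvals are *uniform* if each layer $i$ has a set $B_i$ such that every agent approves exactly the other agents in $B_i$. Such approvals are in general asymmetric. Bentert et al. [2] proved fixed-parameter tractability in $\ell$ for them and asked which of their problems become polynomial-time solvable.

**Corollary 2.** *All-Layers Weak Stability is polynomial-time solvable if every layer is a disjoint union of cliques and complete bipartite graphs. The same holds for uniform approvals.*

*Proof.* These graphs are equimatchable. Under uniform approvals, a pair blocks in layer $i$ exactly if both agents are in $B_i$ and neither has a partner in $B_i$. We may therefore replace the layer by the clique on $B_i$. ∎

**Gadgets from a Single Graph.** Fix a graph $H$. To *add a copy* of $H$ means to map its vertices injectively to agents and to create a layer consisting of the images of its edges. Each gadget below comes with fresh agents and an *intended* matching on them. Adding pairs to a matching never destroys its stability in a layer.

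**Lemma 1.** *Let $H$ have an edge, and let $a,b$ be two agents. One can add $O(|V(H)|)$ copies of $H$ on $a$, $b$, and fresh agents such that every matching that is stable in these copies contains $ab$. Conversely, $ab$ together with the intended matching is stable in them.*

*Proof.* Let $L$ be a maximal matching of $H$ of minimum size, and let $C$ be the set of vertices it covers. Add $|C|+1$ copies that agree on $C$. They map one edge of $L$ to $ab$ and the rest of $C$ to fresh agents. The vertices outside $C$ go to different fresh agents in each copy.

Consider a matching that is stable in these copies. In at least one copy, no image of a vertex outside $C$ is matched into the image of $C$. Since $V(H)\setminus C$ is independent, the maximal matching induced in this copy lies within $C$. By the choice of $L$, it covers $C$. So $a$ is matched within the image of $C$.

Carry out this construction twice, with different fresh agents. The two images of $C$ share only $a$ and $b$, so $a$ is matched to $b$. The intended matching consists of the other edges in the two images of $L$. ∎

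We say that this gadget *pins* $ab$. When adding a copy of $H$, we *fix* an edge by mapping it to a pinned pair of fresh agents. We *discard* a vertex by mapping it to a fresh agent that is pinned to a fresh agent outside the copy.

A *wire* is a sequence $x_0,\dots,x_m$ of agents with $m\ge4$. It is in *state 1* if the matching contains all pairs $x_ix_{i+1}$ with $i$ even, and in *state 0* if it contains all such pairs with $i$ odd. In both states, all inner agents of the wire are matched along it.

**Lemma 2.** *Suppose that $D(H)$ contains a non-isolated vertex. For any wire, one can add copies of $H$ such that every matching that is stable in them puts the wire in state 0 or 1. Conversely, either state together with the intended matching is stable in them.*

*Proof.* Let $L$ be a maximal matching that exposes a vertex $u$ with a neighbor $v$, and let $vv'\in L$. If $v'$ has an exposed neighbor other than $u$, choose one and call it $z$. Then $L-vv'+uv+v'z$ is maximal. If there is no such neighbor, then $L-vv'+uv$ is maximal, and we omit $z$ below.

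For any four consecutive agents $a,b,c,d$ of the wire, add two copies of $H$. The first maps $(u,v,v',z)$ to $(a,b,c,d)$, and the second maps it to $(d,c,b,a)$. Both fix the other edges of $L$ and discard all remaining vertices. Both copies are stable if the matching contains the pinned pairs and either $bc$ or both $ab$ and $cd$. This proves the second claim.

Now let $M$ be stable in all added copies, and suppose $bc\notin M$. In both copies, $b$ or $c$ is happy and hence matched to $a$ or $d$. Suppose $M$ contains only one pair $e$ between $\{b,c\}$ and $\{a,d\}$. Then $e$ is an edge of the second copy. So its mirror image under $a\leftrightarrow d$, $b\leftrightarrow c$ is an edge of the first copy. Both ends of the mirror image are unhappy there, a contradiction. Thus $M$ contains

$$bc,\qquad\text{or}\quad ab\text{ and }cd,\qquad\text{or}\quad ac\text{ and }bd.$$

In particular, $b$ and $c$ are matched within the quadruple. The third option contradicts this statement for the preceding or the following quadruple, one of which exists because $m\ge4$. Hence $M$ alternates along the wire. ∎

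**Non-Equalizable Layers.** By Theorem 1, a non-equalizable graph has an exchange that destroys maximality. We need one whose damage can be repaired by a single edge.

**Lemma 3.** *If $H$ is not equalizable, then it has maximal matchings $M_1,M_2$ and an edge $uv$ such that*

1. *all components of $M_1\triangle M_2$ are paths;*
2. *$M_1$ exposes $u$, $M_2$ exposes $v$, and $u$ and $v$ are ends of distinct components $P$ and $Q$, respectively;*
3. *$(M_1\triangle Q)+uv$ is a maximal matching.*

*Proof.* Call $(M_1,M_2,Q)$ *bad* if $M_1,M_2$ are maximal, $Q$ is a component of $M_1\triangle M_2$, and $M_1\triangle Q$ is not maximal. A bad triple exists by Theorem 1, and its component $Q$ is a path. Exchanging $M_2$ along all cycle components achieves property 1 without changing any exposed set, so we only consider properties 2 and 3.

The matching $M_1\triangle Q$ exposes the $M_2$-exposed ends of $Q$ and the $M_1$-exposed vertices outside $Q$. Both sets are independent. So every edge that can be added to $M_1\triangle Q$ joins a vertex $v$ of the first set to a vertex $u$ of the second. As $M_2$ must cover $u$, property 2 holds. If $Q$ has even length, then the first set is $\{v\}$, and property 3 holds as well.

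Suppose that property 3 fails. We construct a bad triple whose path has even length. The other end $d$ of $Q$ is exposed by $M_2$ and has an $M_1$-exposed neighbor $b\ne u$ outside $Q$. Let $uu',bb'\in M_2$. These edges lie outside $Q$, and they are distinct because $u$ and $b$ are not adjacent. Let $R=M_2-uu'-bb'$, and let $U$ be the set of $M_2$-exposed vertices other than $v$ and $d$. Consider three cases.

- If $b'$ is not adjacent to $v$, take $R+uu'+bd$.
- If $b'$ has a neighbor $z\in U$, take $R+uu'+bd+b'z$.
- If $u'b'$ is an edge and $u$ has a neighbor $z\in U$, take $R+uz+bd+u'b'$.

In each case the matching exposes $v$ and covers all its neighbors. So any maximal extension $M_2'$ exposes $v$, and $(M_1,M_2',Q+db)$ is a bad triple with a path of even length. The same argument applies with $(u,u',v)$ and $(b,b',d)$ interchanged.

If none of these six cases occurs, then $b'v$ and $u'd$ are edges, and neither $u'$ nor $b'$ has a neighbor in $U$. Two possibilities remain.

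- If $u'b'$ is not an edge, then $M'=R+uv+bd$ is maximal. The path $d\,b\,b'$ is a component of $M_2\triangle M'$, and exchanging $M_2$ along it exposes the adjacent vertices $b'$ and $v$.
- If $u'b'$ is an edge, then neither $u$ nor $b$ has a neighbor in $U$, so $M'=R+u'd+b'v$ is maximal. The path $d\,u'\,u$ is a component of $M_2\triangle M'$, and exchanging $M_2$ along it exposes the adjacent vertices $u$ and $v$.

Both give a bad triple with a path of length two. ∎

*Proof of Theorem 2, hardness.* Let $H\in\mathcal H$ be non-equalizable, and take $M_1,M_2,P,Q,u,v$ from Lemma 3. We reduce from 3-SAT using only copies of $H$. All wires are disjoint, are equipped with the gadget from Lemma 2, and are long enough for the placements below. We identify a wire with its state.

*Bridges.* Let $X,Y$ be distinct wires and $\xi,\eta\in\{0,1\}$. An $(X,\xi;Y,\eta)$-*bridge* is a copy of $H$ placed as follows.

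- The edges of $M_1\cap M_2$ are fixed, and the vertices exposed by both matchings are discarded.
- The path $Q$ goes to a subpath of $Y$ so that its $M_1$-edges are pairs of state $\eta$.
- The other components go to subpaths of $X$ so that their $M_1$-edges are pairs of state $\xi$.

Unless stated otherwise, all subpaths used by bridges are pairwise disjoint and non-adjacent, and they contain only inner agents of their wires. The wires and pins induce the following matching in the bridge.

| $(X,Y)$ | $(\xi,\eta)$ | $(1-\xi,1-\eta)$ | $(\xi,1-\eta)$ |
|---|---|---|---|
| matching | $M_1$ | $M_2$ | $M_1\triangle Q$ |

The bridge is stable in the first two cases. In the third case it is unstable, because all its agents already have partners. Hence an $(X,0;Y,0)$-bridge and an $(X,1;Y,1)$-bridge together express exactly $X=Y$. Similarly, an $(X,0;Y,1)$-bridge and an $(X,1;Y,0)$-bridge express exactly $X\ne Y$.

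*Gates.* A *gate* consists of three new wires $X,Y_1,Y_2$ with first agents $x,y_1,y_2$, and of an $(X,0;Y_j,1)$-bridge for $j=1,2$. Here we make an exception to the placement rule. Both bridges map $P$ to the same initial subpath of $X$, with $u\mapsto x$. Bridge $j$ maps $Q$ to the initial subpath of $Y_j$, with $v\mapsto y_j$. This respects the prescribed states, since the edge of $P$ at $u$ is in $M_2$ and the edge of $Q$ at $v$ is in $M_1$.

If $X=Y_j=0$, then $x$ and $y_j$ are the only agents of bridge $j$ that are not matched by wires or pins. By Lemma 3, the bridge is then stable exactly if $xy_j$ is in the matching. Since $x$ has at most one partner, a gate has the following properties.

- **(G1)** A stable matching cannot have $X=Y_1=Y_2=0$.
- **(G2)** If $X=\neg(Y_1\vee Y_2)$, then both bridges can be made stable.

For (G2), the states $(X,Y_1,Y_2)=(1,0,0)$ and $(0,1,1)$ need no further pair. The states $(0,0,1)$ and $(0,1,0)$ need the pair $xy_1$ and the pair $xy_2$, respectively.

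*Construction.* Introduce a wire for each variable, and a wire $s_c$ for each clause $c=z_1\vee z_2\vee z_3$. For each clause add two gates, and tie their wires $(X,Y_1,Y_2)$ to

$$(s_c,\ z_1,\ z_2)\qquad\text{and}\qquad(0,\ \neg s_c,\ z_3).$$

The ties use the bridges for equality and inequality. The constant 0 is enforced by pinning one pair of state 0. The construction takes polynomial time.

**(⇒)** Given a satisfying assignment, set the variable wires accordingly and put $s_c=\neg(z_1\vee z_2)$. Then $\neg s_c\vee z_3$ is true, so (G2) applies to both gates of $c$. The wire states, the intended matchings, and the pairs from (G2) form an all-layers stable matching.

**(⇐)** An all-layers stable matching gives each wire a state and respects all ties. By (G1), both $s_c\vee z_1\vee z_2$ and $\neg s_c\vee z_3$ hold. So every clause is satisfied.

*Number of layers.* Each agent lies in a number of copies that is bounded in terms of $H$. Hence each copy shares agents with a bounded number of others. Greedy coloring splits the copies into a constant number of groups of pairwise disjoint copies. Merging each group into one layer does not change the set of all-layers stable matchings.

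*Bipartite approvals.* Let $H$ be bipartite. Color each wire alternately with two colors, so that in every gate $y_1$ and $y_2$ differ in color from $x$. Each copy can be placed so that it respects a proper 2-coloring of $H$, with fresh agents colored accordingly. In Lemmas 1 and 2, the prescribed agents are the image of a single properly colored path. In a gate, the prescribed subpaths are consistent because $uv$ is an edge. For any other path of a bridge, choose an agent of the correct color for its first vertex. One of the two directions along the wire then puts its $M_1$-edges in the required state. ∎

## 5 Global Stability

If all layers are equalizable, we can apply Theorem 2 to every set of $\alpha$ layers. This solves Global Weak Stability in $\binom{\ell}{\alpha}\cdot(\ell|A|)^{O(1)}$ time. A polynomial running time requires much simpler layers. Up to isolated vertices, the only nonempty graphs without two disjoint edges are stars and the triangle.

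**Theorem 3.** *Global Weak Stability with layers from $\mathcal H$ is polynomial-time solvable if no graph in $\mathcal H$ has two disjoint edges, and NP-hard otherwise.*

*Proof.* In the first case, a matching contains at most one edge of each layer, and it is stable in a nonempty layer exactly if it contains one. Weight each pair by the number of layers containing it. A maximum-weight matching then maximizes the number of stable layers.

Otherwise, some $H\in\mathcal H$ has a maximal matching $L$ with at least two edges. We may assume that $H$ has no isolated vertices. We use the NP-hardness of Independent Set on graphs of maximum degree three and of Max Cut [8].

**Case 1: $D(H)=\emptyset$.** A copy of $H$ is stable exactly if it is perfectly matched. Given a graph of maximum degree three, add one copy for each vertex. Copies of adjacent vertices share exactly one agent, and all other copies are disjoint. This is possible because $|V(H)|\ge4$. Two copies sharing exactly one agent cannot both be stable, since its partner would have to lie in both. Disjoint copies can all be stable at once. So an $\alpha$-globally stable matching exists exactly if there is an independent set of size $\alpha$.

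**Case 2: $D(H)\neq\emptyset$.** Let $((V,E),k)$ be an instance of Max Cut. Use Lemma 2 to create a wire $X_i$ for each $i\in V$. For each edge $ij\in E$ and each $\xi\in\{0,1\}$, add a *test copy*. It maps one edge of $L$ to a pair of inner agents of $X_i$ belonging to state $\xi$, and another edge of $L$ to such a pair of $X_j$ belonging to state $1-\xi$. It fixes the other edges of $L$ and discards the exposed vertices.

If all wires and pins are respected, the matching induces a subset of $L$ in this copy. So the copy is stable exactly if $(X_i,X_j)=(\xi,1-\xi)$. The number of stable test copies thus equals the size of the cut defined by the wire states.

Repeat every layer other than the test copies $2|E|+1$ times. Let $r$ be the resulting number of these layers, and set $\alpha=r+k$. A matching that is unstable in one of them is stable in fewer than $r$ layers overall. Hence an $\alpha$-globally stable matching exists exactly if there is a cut of size at least $k$. ∎

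## 6 Pair and Individual Stability

For the remaining two notions, two adjacent edges already cause hardness.

**Theorem 4.** *Pair and Individual Weak Stability with layers from $\mathcal H$ are polynomial-time solvable if no graph in $\mathcal H$ has two adjacent edges, and NP-hard otherwise.*

*Proof.* Let $k=\ell-\alpha+1$. Consider a pair outside the matching and the layers in which it is an edge. The pair violates pair stability exactly if both agents are unhappy together in at least $k$ of these layers. It violates individual stability exactly if each agent is unhappy in at least $k$ of them.

If no layer has adjacent edges, then both agents are unhappy in all of these layers. So a solution exists exactly if the pairs that are edges in at least $k$ layers are pairwise disjoint.

Now let $H\in\mathcal H$ have two adjacent edges. We reduce from 3-SAT with three distinct variables per clause. We choose $k\ge3$ larger than the number of constraints created below, and set $\alpha=\ell-k+1$ at the end.

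To *lock* a pair $ab$, add $k+2$ copies that map an edge to $ab$ and all other vertices to fresh agents. If $ab$ is not in the matching, then each of $a$ and $b$ is happy in at most one of these layers. So both notions force $ab$ into the matching.

Let $a,b$ be agents, and let $O,O'$ be sets of other agents with $|O|+|O'|\le3$. The *constraint* $(a,O;b,O')$ consists of $k$ copies, each mapping an edge to $ab$. For each $o\in O$, one copy also maps an adjacent edge to $ao$. For each $o\in O'$, one copy also maps an adjacent edge to $bo$. Different agents $o$ use different copies. All remaining vertices go to fresh agents, each locked to a further fresh agent.

In our construction, $ab$ is an edge of no other layer. So under either notion, $ab$ causes no violation exactly if $a$ or $b$ is happy in one of these $k$ layers. For this it is sufficient that $a$ is matched into $O$ or $b$ into $O'$. Given the locks, it is necessary that $ab$ is in the matching or that one of $a,b$ is matched into $O\cup O'$.

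For each variable $x$, create an agent $a_x$ and a set $O_x$ of two agents representing its truth values. For each clause $c$, create an agent $a_c$ and a set of agents $O_c=\{c_1,c_2,c_3\}$. Add the following constraints.

- For each variable or clause $y$, add $(a_y,O_y;d_y,\emptyset)$, where $d_y$ is a fresh agent locked to another fresh agent.
- If the $j$th literal of $c$ is made true by the value $o\in O_x$, add $(a_c,O_c-c_j;a_x,\{o\})$.

Apart from the locked pairs and the pairs $ab$ of the constraints, every pair is an edge in fewer than $k$ layers and cannot cause a violation.

**(⇒)** Given a satisfying assignment, match each $a_x$ to its truth value and each $a_c$ to some $c_j$ whose literal is true. Add all locked pairs. Every constraint meets the sufficient condition, so the matching is stable under both notions.

**(⇐)** Under either notion, the first constraints force each $a_y$ to be matched into $O_y$. If $a_c$ is matched to $c_j$, then the second constraints force the $j$th literal of $c$ to be true. So the partners of the agents $a_x$ define a satisfying assignment. ∎

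## 7 Conclusion

For symmetric approvals, we determined which shapes of layers make each of the four multilayer versions of weak stability tractable. For all-layers stability, the answer is that stability within each layer must coincide with maximizing a weighted welfare.

Two directions remain open. For classes closed under disjoint unions, our reduction uses a constant number of layers that depends on the class, and we do not know whether two layers always suffice. It would also be interesting to classify directed approval graphs. There the question becomes relevant for strong stability as well, since its all-layers version is polynomial-time solvable for symmetric approvals but NP-hard for asymmetric ones [2].
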